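# Kernel regression in $q$-calculus: a counterexample to $q$-normality and a short proof of the corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nkou and Melong state that, for a $q$-distributed sample, the error of the Nadaraya–Watson estimator has a $q$-Gaussian limit at the rate $\sqrt{nh_n}$. This statement cannot be proved at full strength, because it is false for $1/5<q<1$. For $q\leqslant 1/5$ its hypotheses are contradictory. We give a counterexample, and we determine the actual limit behaviour at every point by a short argument with characteristic functions.

**Résumé.** Nkou et Melong énoncent que, pour un échantillon $q$-distribué, l'erreur de l'estimateur de Nadaraya–Watson admet une limite $q$-gaussienne à la vitesse $\sqrt{nh_n}$. Cet énoncé est faux pour $1/5<q<1$, et ses hypothèses sont contradictoires pour $q\leqslant 1/5$. Nous donnons un contre-exemple et déterminons, par une preuve courte, le comportement limite en tout point.

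**Keywords:** $q$-calculus, Jackson integral, kernel regression, asymptotic normality.

**2020 Mathematics Subject Classification:** 05A30, 60F05, 62G08, 62G20.

## 1. Introduction

In $q$-calculus, derivatives become difference quotients and integrals become sums over a geometric progression [5]. Many objects of probability have counterparts in this setting, among them the Gaussian $q$-distribution studied by Díaz and Pariguan [4]. Building on the work of Badrani et al. [1] on density estimation, Nkou and Melong [6] consider the kernel estimator $\widehat r_n$ of a regression function $r$. Their main result [6, Theorem 1] asserts that
$$
T_n(x):=\sqrt{nh_n}\,\big(\widehat r_n(x)-r(x)\big)\xrightarrow{\ \mathscr L\ }\mathcal N_q\big(\mathscr E_q(x),\mathscr V_q(x)\big),\tag{1.1}
$$
with constants recalled in Section 3.

We do not prove (1.1): we disprove it and prove a replacement. A $q$-distributed variable is discrete, and its atoms accumulate only at the origin. At an atom the estimator converges at the rate $\sqrt n$. At the origin the rate is $\sqrt{nh_n}$, but the limit laws are ordinary Gaussians, with a variance periodic in $\ln h_n$. At every other point the estimator is eventually $0/0$.

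For regressors with a Lebesgue density, asymptotic normality is classical [8], and Bierens [2] also treats discrete regressors. The closest general result is that of Schafgans and Zinde-Walsh [7, Theorem 1], for mixing samples and possibly singular designs. Under their own conditions they obtain a Gaussian limit, the order of the bias and the rate $\sqrt n$ at isolated atoms. They also note that the normalized variance need not converge. We claim no novelty for these phenomena. We add the refutation of (1.1), the explicit bias and variance for the Jackson integral, and a direct proof.

That proof writes the error as a ratio of two sums, as in [2, 6, 7], and applies one textbook computation [3] to both. It needs no uniform consistency, exponential inequality, truncation sequence or third derivative, all of which enter the argument of [6]. The only limit theorems it quotes are Lévy's continuity theorem and Slutsky's lemma.

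Section 2 collects the facts on $q$-calculus, and Section 3 describes the model. The assumptions and results are stated in Section 4, and the remaining proofs are in Section 5.

## 2. Preliminaries

Fix $0<q<1$ and put
$$
[k]_q=\frac{1-q^k}{1-q},\qquad \ln_q t=\frac{t^{1-q}-1}{1-q},\qquad \nu=\frac1{\sqrt{1-q}},\qquad \Lambda=\{\pm q^k\nu:\ k\geqslant0\}.
$$
As in [4, 6], a $q$-integral over the line means the Jackson integral from $-\nu$ to $\nu$:
$$
\int\varphi(t)\,d_qt=(1-q)\sum_{t\in\Lambda}|t|\,\varphi(t).\tag{2.1}
$$
The $q$-derivative is
$$
D_q\varphi(t)=\frac{\varphi(t)-\varphi(qt)}{(1-q)t}\quad(t\ne0),\qquad D_q\varphi(0)=\lim_{t\to0,\ t\in\Lambda}\frac{\varphi(t)-\varphi(0)}{t}.
$$
The second formula extends the usual convention $D_q\varphi(0)=\varphi'(0)$.

For $0<h\leqslant1$ and a bounded function $L$ vanishing outside $[-\nu,\nu]$, define
$$
I_h(L)=(1-q)\sum_{u\in h^{-1}\Lambda}|u|\,L(u).
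$$
Setting $t=-hu$ in (2.1) gives
$$
\int L(-t/h)\,\varphi(t)\,d_qt=h\,I_h\big(L(u)\varphi(-hu)\big).\tag{2.2}
$$
The points of $h^{-1}\Lambda$ in $(0,\nu]$ are $w,qw,q^2w,\dots$ for some $w\leqslant\nu$, and their weights add up to $w$. Thus $I_h$ is integration against a positive measure of mass at most $2\nu$, and
$$
|I_h(L)|\leqslant2\nu\sup_{h^{-1}\Lambda}|L|,\qquad I_h(L)^2\leqslant2\nu\,I_h(L^2).\tag{2.3}
$$
Replacing $h$ by $qh$ only adds two points outside $[-\nu,\nu]$. Hence
$$
I_{qh}=I_h,\qquad\text{and}\qquad I_h(L)=\int L\,d_qu\ \text{ if $h$ is a power of $q$}.\tag{2.4}
$$

The Gaussian $q$-distribution $\mathcal N_q(0,1)$ is carried by $[-\nu,\nu]$ [4, Definitions 2 and 6]. All we use about $\mathcal N_q(e,v)$ is that, for $v>0$, it has bounded support and is not a point mass. The ordinary normal law is written $\mathcal N(e,v)$, with $\mathcal N(e,0)$ the point mass at $e$.

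## 3. The $q$-kernel regression estimator

Let $(X_i,Y_i)$, $i\geqslant 1$, be independent copies of a pair $(X,Y)$ with $q$-density $f_{X,Y}$. Expectations are thus $q$-integrals against $f_{X,Y}$. Put
$$
\Gamma_k(t)=\int y^kf_{X,Y}(t,y)\,d_qy,\qquad f=\Gamma_0,\qquad g=\Gamma_1.
$$
As in [6], $f$ is positive. The regression function is $r=g/f$, and the conditional variance is $\sigma^2=\Gamma_2/f-r^2$. For bounded $\varphi$,
$$
\mathbb E\big[Y^k\varphi(X)\big]=\int\varphi(t)\,\Gamma_k(t)\,d_qt,\qquad k=0,1,2.\tag{3.1}
$$
In particular $X\in\Lambda$ almost surely, and $\mathbb P(X=t)=(1-q)|t|f(t)$ for $t\in\Lambda$.

Given a kernel $K$ and bandwidths $h_n$, the estimator is
$$
\widehat r_n(x)=\frac{\sum_{i=1}^nY_i\,K\big((x-X_i)/h_n\big)}{\sum_{i=1}^nK\big((x-X_i)/h_n\big)},
$$
with any fixed value when the denominator vanishes. Write $B(x)=D_q^2g(x)-r(x)D_q^2f(x)$. The constants in (1.1) are
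$$
\mathscr E_q(x)=\frac{qc\,B(x)}{[2]_qf(x)}\int u^2K\,d_qu,\qquad \mathscr V_q(x)=\frac{\sigma^2(x)}{f(x)}\int K^2\,d_qu,\qquad c=\lim\sqrt{nh_n^5}.
$$

## 4. Assumptions and results

### 4.1. Assumptions

In [6], statement (1.1) is made under the following hypotheses.

- **(H1)** The limit $c$ exists and is finite. For some positive $b_n\to0$ one has $f\geqslant b_n$, $h_nb_n^{-2}\to0$, $nb_n^2h_n\to\infty$ and $\ln_qn/(nb_nh_n)\to0$.
- **(H2)** The functions $f$ and $g$ are bounded and have finite $q$-derivatives up to order three everywhere.
- **(H3)** $\max_{i\leqslant n}|Y_i|\leqslant A_n$ for some positive $A_n\sim\sqrt{\ln_qn}$.
- **(H4)** $K$ is bounded above, $\int K\,d_qu=1$, $\int uK^m\,d_qu=0$ for all $m\geqslant1$, and $\int u^2K\,d_qu$ and $\int K^3\,d_qu$ are finite.

The corrected theorem uses the assumptions below. Our counterexample satisfies both lists.

**Assumption 1.** $0<h_n\leqslant1$, $nh_n\to\infty$, and $nh_n^5$ is bounded.

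**Assumption 2.** The functions $f$ and $g$ are twice $q$-differentiable at $0$, and $\Gamma_2(t)\to\Gamma_2(0)$ as $t\to0$ in $\Lambda$.

**Assumption 3.** $Y$ is bounded.

**Assumption 4.** $K$ is bounded and vanishes outside $[-\nu,\nu]$. Moreover $K(0)>0$, $I_{h_n}(uK)=0$ and $\inf_nI_{h_n}(K)>0$.

**Remark 1.** Assumption 1 and the first half of Assumption 2 follow from (H1) and (H2). Continuity of $\Gamma_2$ is not listed in [6], but the proof of Lemma 5.2 there expands $\Gamma_2$ to second order. Assumption 3 follows from (H3) with $n=1$, and is automatic under (2.1).

When each $h_n$ is a power of $q$, the last two conditions of Assumption 4 follow from (H4) and (2.4). For arbitrary bandwidths they hold if $K$ is even, nonnegative and at least $\kappa>0$ on some $[-\delta,\delta]$. Indeed $h^{-1}\Lambda$ is symmetric and meets $(q\delta,\delta]$, so $I_h(uK)=0$ and $I_h(K)\geqslant(1-q)q\delta\kappa$. This covers every kernel proposed in [6].

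### 4.2. Main results

The first theorem replaces (1.1). To state it, set
$$
E_n=\sqrt{nh_n^5}\;\frac{B(0)}{[2]_qf(0)}\,\frac{I_{h_n}(u^2K)}{I_{h_n}(K)},\qquad V_n=\frac{\sigma^2(0)}{f(0)}\,\frac{I_{h_n}(K^2)}{I_{h_n}(K)^2}.
$$
By (2.3) and Assumptions 1 and 4,
$$
(E_n)\text{ and }(V_n)\text{ are bounded},\qquad V_n\geqslant\frac{\sigma^2(0)}{2\nu f(0)}.\tag{4.1}
$$

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(i) If $x\notin\Lambda\cup\{0\}$, then for all large $n$ the numerator and denominator of $\widehat r_n(x)$ vanish almost surely.*

*(ii) If $x\in\Lambda$, then*
$$
\sqrt n\,\big(\widehat r_n(x)-r(x)\big)\xrightarrow{\ \mathscr L\ }\mathcal N\Big(0,\ \frac{\sigma^2(x)}{(1-q)|x|f(x)}\Big).
$$

*(iii) Along any subsequence on which $(E_n,V_n)\to(e,v)$, we have $T_n(0)\xrightarrow{\mathscr L}\mathcal N(e,v)$. If $\sigma^2(0)>0$, then along the whole sequence*
$$
\frac{T_n(0)-E_n}{\sqrt{V_n}}\xrightarrow{\ \mathscr L\ }\mathcal N(0,1).
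$$

For bandwidths adapted to $\Lambda$, we recover the constants of [6] at the origin, with $\mathcal N$ in place of $\mathcal N_q$.

**Corollary 1.** *Suppose in addition that $\int K\,d_qu=1$, that each $h_n$ is a power of $q$, and that $\sqrt{nh_n^5}\to c$. Then $c=0$ and $T_n(0)\xrightarrow{\mathscr L}\mathcal N\big(\mathscr E_q(0),\mathscr V_q(0)\big)$.*

**Proof.** If $c>0$, then $h_{n+1}/h_n\to1$. This ratio is an integer power of $q$, so $h_n$ is eventually constant, contrary to Assumption 1. Hence $c=0$ and $E_n\to0=\mathscr E_q(0)$. By (2.4), $V_n=\mathscr V_q(0)$, and Theorem 1(iii) applies. $\Box$

The second theorem refutes (1.1). Its last part shows that merely replacing $\mathcal N_q$ by $\mathcal N$ would not repair the statement.

**Theorem 2.** *(i) Under Assumptions 1–4, (1.1) fails at every $x$ with $\mathscr V_q(x)>0$.*

*(ii) Let $1/5<q<1$ and take*
$$
f_{X,Y}\equiv\frac1{4\nu^2},\qquad K=\frac1{2\nu}\mathbf 1_{[-\nu,\nu]},\qquad h_n=n^{-1/5}.
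$$
*Then (H1)–(H4) hold, and (1.1) fails at every $x\in\mathbb R$. Moreover, for each $\theta\in(q,1)$, a subsequence of $T_n(0)$ converges in law to $\mathcal N\big(0,\nu^2/([3]_q\theta)\big)$. So $T_n(0)$ has no limit law.*

**Remark 2.** For $q\leqslant1/5$, hypothesis (H1) cannot hold. It gives $h_n=O(n^{-1/5})$, so $\ln_qn/(nb_nh_n)$ is eventually at least a positive multiple of $n^{1/5-q}/b_n$, which tends to infinity.

**Remark 3.** Two steps of [6] account for the discrepancy. Lemma 5.1 there substitutes $t=x-h_nu$ in a Jackson integral, which is not translation invariant, as already noted in [4]. Lemma 4.2 there applies a $q$-Lyapunov theorem that requires the variances to satisfy $\sigma_k^2\sigma_\ell^2=q^2\sigma_\ell^2\sigma_k^2$. For identically distributed real variables this forces the variance to be zero.

Theorem 1(i) also contradicts the uniform consistency on $\mathbb R$ stated in [6, Theorem 2]. At the points concerned the density estimate is eventually $0$, whereas $f>0$.

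The case $q=1$ of (1.1) is true at every point of positive density. This is the classical theorem [2, 8], and our proof gives it as well.

**Theorem 3.** *Suppose that (3.1) holds with Lebesgue measure in place of $d_qt$, and that $Y$ is bounded. Let $f$ and $g$ be twice differentiable at $x$, with $f(x)>0$, and let $\Gamma_2$ be continuous at $x$. Let $K$ be bounded, measurable and compactly supported, with $\int K\,du=1$ and $\int uK\,du=0$. If $nh_n\to\infty$ and $\sqrt{nh_n^5}\to c<\infty$, then*
$$
T_n(x)\xrightarrow{\ \mathscr L\ }\mathcal N\Big(\frac{c\,\big(g''(x)-r(x)f''(x)\big)}{2f(x)}\int u^2K\,du,\ \ \frac{\sigma^2(x)}{f(x)}\int K^2\,du\Big).
$$

**Remark 4.** One might define a $q$-distribution by $\mathbb P(X\leqslant t)=\int_{-\nu}^tf(s)\,d_qs$ instead of by its expectations. This does not save (1.1). In the example of Theorem 2, $X$ and $Y$ would then be independent and uniform on $[-\nu,\nu]$. For $|x|<\nu$, Theorem 3 gives the limit $\mathcal N(0,\nu^2/3)$, whose support is unbounded.

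### 4.3. Auxiliary results

The two statements below contain all the probability that is needed, and both hold equally along subsequences. The first is the usual characteristic function proof of the central limit theorem [3, Sections 26–27], written without centring.

**Lemma 4.1.** *Let $|U_n|\leqslant\varepsilon_n$ for constants $\varepsilon_n\to0$, and suppose that $n\mathbb EU_n\to e$ and $n\mathbb EU_n^2\to v$. Then the sum of $n$ independent copies of $U_n$ converges in law to $\mathcal N(e,v)$.*

**Proof.** We have $|\exp(iz)-1-iz+z^2/2|\leqslant|z|^3/6$ for real $z$, and $n\mathbb E|U_n|^3\leqslant\varepsilon_n\,n\mathbb EU_n^2\to0$. Hence, for each real $s$,
$$
\big(\mathbb E\exp(isU_n)\big)^n=\Big(1+\frac{ise-s^2v/2+o(1)}{n}\Big)^n\longrightarrow\exp\big(ise-s^2v/2\big).
$$
Lévy's continuity theorem concludes. $\Box$

Fix $x$, and put $W_n=K\big((x-X)/h_n\big)$ and $Z_n=(Y-r(x))W_n$.

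**Proposition 4.1.** *Let $Y$ and $K$ be bounded. Let $\rho_n>0$ satisfy $n\rho_n\to\infty$, $\liminf\mathbb EW_n/\rho_n>0$ and $\mathbb EW_n^2=O(\rho_n)$. If*
$$
\sqrt{n\rho_n}\,\frac{\mathbb EZ_n}{\mathbb EW_n}\to e\qquad\text{and}\qquad\rho_n\frac{\mathbb EZ_n^2}{(\mathbb EW_n)^2}\to v,\tag{4.2}
$$
*then $\sqrt{n\rho_n}\,\big(\widehat r_n(x)-r(x)\big)\xrightarrow{\mathscr L}\mathcal N(e,v)$.*

**Proof.** Set
$$
U_n=\frac{\sqrt{n\rho_n}\,Z_n}{n\,\mathbb EW_n},\qquad U_n'=\frac{W_n}{n\,\mathbb EW_n},
$$
and let $S_n$ and $S_n'$ be the sums of their values over the sample. Whenever $S_n'\ne0$,
$$
\sqrt{n\rho_n}\,\big(\widehat r_n(x)-r(x)\big)=S_n/S_n'.
$$
Both $|U_n|$ and $|U_n'|$ are bounded by a constant times $(n\rho_n)^{-1/2}$. Condition (4.2) says that $n\mathbb EU_n\to e$ and $n\mathbb EU_n^2\to v$. Also $n\mathbb EU_n'=1$ and $n\mathbb E(U_n')^2=O\big(1/(n\rho_n)\big)\to0$. By Lemma 4.1, $S_n\to\mathcal N(e,v)$ in law and $S_n'\to1$ in probability. In particular $\mathbb P(S_n'=0)\to0$, and Slutsky's lemma gives the result. $\Box$

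## 5. Proofs

### 5.1. Technical lemma

We need the $q$-Taylor formula [5] only at the origin, where it reduces to a telescoping sum.

**Lemma 5.1.** *If $\varphi$ is twice $q$-differentiable at $0$, then, as $t\to0$ in $\Lambda$,*
$$
\varphi(t)=\varphi(0)+tD_q\varphi(0)+\frac{t^2}{[2]_q}D_q^2\varphi(0)+o(t^2).
$$

**Proof.** Since $D_q\varphi(0)$ exists, $\varphi(q^kt)\to\varphi(0)$ as $k\to\infty$. Therefore
$$
\varphi(t)-\varphi(0)=\sum_{k\geqslant0}\big(\varphi(q^kt)-\varphi(q^{k+1}t)\big)=(1-q)\,t\sum_{k\geqslant0}q^kD_q\varphi(q^kt).
$$
By the definition of $D_q^2\varphi(0)$, we have $D_q\varphi(q^kt)=D_q\varphi(0)+q^ktD_q^2\varphi(0)+o(t)$ uniformly in $k$. It remains to use $(1-q)\sum q^k=1$ and $(1-q)\sum q^{2k}=1/[2]_q$. $\Box$

### 5.2. Proof of Theorem 1

Write $h=h_n$, which tends to $0$ by Assumption 1. If $x\ne0$, then for large $n$ the window $[x-\nu h,x+\nu h]$ contains no point of $\Lambda\setminus\{x\}$. So $W_n=K(0)\mathbf 1_{\{X=x\}}$ almost surely.

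**(i)** Here $\mathbb P(X=x)=0$, so $W_n=0$ almost surely.

**(ii)** Let $p=\mathbb P(X=x)=(1-q)|x|f(x)$. By (3.1), for large $n$,
$$
\mathbb EW_n=K(0)p,\qquad\mathbb EZ_n=0,\qquad\mathbb EZ_n^2=K(0)^2p\,\sigma^2(x).
$$
Proposition 4.1 applies with $\rho_n=1$, $e=0$ and $v=\sigma^2(x)/p$.

**(iii)** Put $\varphi=g-r(0)f$ and $\psi=\Gamma_2-2r(0)g+r(0)^2f$. Note that $\varphi(0)=0$. By Assumption 2 and Lemma 5.1, as $t\to0$ in $\Lambda$,
$$
f(t)=f(0)+o(1),\qquad\psi(t)=\sigma^2(0)f(0)+o(1),\qquad\varphi(t)=tD_q\varphi(0)+\frac{B(0)}{[2]_q}t^2+o(t^2).
$$
We compute the moments by (3.1) and (2.2), and bound the remainders by (2.3):
$$
\begin{aligned}
\mathbb EW_n&=h\,I_h\big(K(u)f(-hu)\big)&&=h\,\big(f(0)I_h(K)+o(1)\big),\\
\mathbb EW_n^2&=h\,I_h\big(K^2(u)f(-hu)\big)&&=O(h),\\
\mathbb EZ_n&=h\,I_h\big(K(u)\varphi(-hu)\big)&&=h^3\Big(\frac{B(0)}{[2]_q}I_h(u^2K)+o(1)\Big),\\
\mathbb EZ_n^2&=h\,I_h\big(K^2(u)\psi(-hu)\big)&&=h\,\big(\sigma^2(0)f(0)I_h(K^2)+o(1)\big).
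\end{aligned}
$$
In the third line the linear term vanishes because $I_h(uK)=0$.

Take $\rho_n=h_n$. Since $I_{h_n}(K)$ is bounded away from zero, the two quantities in (4.2) equal $E_n+o(1)$ and $V_n+o(1)$. Proposition 4.1 gives the first assertion.

If $\sigma^2(0)>0$, then by (4.1) every subsequence has a further subsequence on which $(E_n,V_n)\to(e,v)$ with $v>0$. Along it, $(T_n(0)-E_n)/\sqrt{V_n}\to\mathcal N(0,1)$ in law. The whole sequence therefore has this limit. $\Box$

### 5.3. Proof of Theorem 2

**(i)** Since $\mathscr V_q(x)>0$, the limit law in (1.1) has bounded support and is not a point mass. Theorem 1 excludes such a limit in each case.

- If $x\notin\Lambda\cup\{0\}$, then $T_n(x)$ is deterministic for large $n$, so any limit law is a point mass.
- If $x\in\Lambda$, then $T_n(x)=\sqrt{h_n}\cdot\sqrt n\,(\widehat r_n(x)-r(x))\to0$ in probability.
- If $x=0$, then $\sigma^2(0)>0$. By (4.1), a subsequence of $T_n(0)$ converges to some $\mathcal N(e,v)$ with $v>0$, whose support is $\mathbb R$.

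**(ii)** From (2.1), $\int d_qt=2\nu$, $\int t\,d_qt=0$ and $\int t^2d_qt=2\nu^3/[3]_q$. Hence
$$
f\equiv\frac1{2\nu},\qquad g\equiv0,\qquad\sigma^2\equiv\mathscr V_q\equiv\frac{\nu^2}{[3]_q}>0.
$$
Hypothesis (H2) holds because $f$ and $g$ are constant, and (H4) follows from the same three integrals. Hypothesis (H3) holds with $A_n=\nu+\sqrt{\ln_qn}$. For (H1), we have $c=1$, and we take $b_n=1/(2\nu\ln(n+2))$. Then $f\geqslant b_n$, $h_nb_n^{-2}\to0$ and $nb_n^2h_n\to\infty$, while
$$
\frac{\ln_qn}{nb_nh_n}=O\big(n^{1/5-q}\ln n\big)\to0.
$$
Assumptions 1–4 hold too, the last by Remark 1. So (1.1) fails everywhere by part (i).

Let $\theta_n$ be the unique number of the form $q^k/h_n$ in $(q,1]$. The largest point of $h_n^{-1}\Lambda$ in $(0,\nu]$ is $\theta_n\nu$. Therefore $I_{h_n}(K)=\theta_n$ and $I_{h_n}(K^2)=\theta_n/(2\nu)$, which gives
$$
E_n=0,\qquad V_n=\frac{\nu^2}{[3]_q\,\theta_n}.
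$$
Given $\theta\in(q,1)$, take $n_k=\lfloor(\theta q^{-k})^5\rfloor$. Then $q^k/h_{n_k}\to\theta$, so $\theta_{n_k}\to\theta$. Theorem 1(iii) gives the stated limit along $(n_k)$. $\Box$

### 5.4. Proof of Theorem 3

Lebesgue measure is translation invariant, so we may take $x=0$. Let $\nu$ now be any positive number such that $K$ vanishes outside $[-\nu,\nu]$, and let $I_h(L)=\int L\,du$ for all $h$. Then (2.2) and (2.3) hold for Lebesgue measure, with the supremum taken over $[-\nu,\nu]$. The Taylor–Young formula replaces Lemma 5.1, with $\varphi''(0)/2$ in place of $D_q^2\varphi(0)/[2]_q$.

The four moment formulas of Section 5.2 therefore hold with these substitutions. With $\rho_n=h_n$, the two quantities in (4.2) converge to the stated mean and variance, and Proposition 4.1 concludes. $\Box$

## References

[1] Badrani et al. (2024), on kernel density estimation in $q$-calculus. Reference [1] of [6], cited here only through the account given there.

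[2] H. J. Bierens, Kernel estimators of regression functions, in T. F. Bewley (ed.), *Advances in Econometrics: Fifth World Congress*, Vol. I, Cambridge University Press, 1987, 99–144.

[3] P. Billingsley, *Probability and Measure*, 3rd ed., Wiley, 1995.

[4] R. Díaz and E. Pariguan, On the Gaussian $q$-distribution, *J. Math. Anal. Appl.* 358 (2009), 1–9; arXiv:0807.1918.

[5] V. Kac and P. Cheung, *Quantum Calculus*, Springer, 2002.

[6] E. D. D. Nkou and F. Melong, Asymptotic normality and strong consistency of kernel regression estimation in $q$-calculus, arXiv:2503.07088 (2025).

[7] M. Schafgans and V. Zinde-Walsh, Multivariate kernel regression in vector and product metric spaces, *Journal of Econometrics*; arXiv:2601.03750 (2026).

[8] E. F. Schuster, Joint asymptotic distribution of the estimated regression function at a finite number of distinct points, *Ann. Math. Statist.* 43 (1972), 84–88.
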